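# A Sharp Channel-Memory Threshold for Bounded Regret in Learning the AoI-Energy Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A source that sends pilots in its idle slots can learn the optimal tradeoff between Age of Information (AoI) and energy with bounded regret when its channels are memoryless. This paper determines when bounded regret survives channel memory. For a Gilbert–Elliott channel with all four parameters unknown, the answer depends on an explicit number $\kappa$ built from the channel's correlation and entropy rate. For almost every age penalty, a certainty-equivalent algorithm has $O(1)$ regret whenever $\kappa<1$. For almost every channel with $\kappa>1$, the best achievable regret has order $\log T$, unless the optimal policy forgets its past at every outage, in which case the regret is again bounded. The same algorithm is order-optimal in all cases. The threshold is where the law of the scheduler's belief changes from singular to absolutely continuous.

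## 1 Introduction

A battery-powered sensor must decide in each slot whether a fresher view at the destination is worth a transmission. Freshness is commonly measured by AoI [2], and the right decision depends on channel statistics that the sensor has to learn. The basic question is whether the total cost of this learning stays finite.

For memoryless channels, Fatale et al. [3] obtained logarithmic AoI regret. Atay, Kadota and Modiano [4] obtained bounded regret by probing when there is nothing to send. Abd-Elmagid, Shi, Ekici and Shroff [1] observed that an energy cost creates idle slots by itself, and obtained bounded regret for the episodic AoI-energy problem by sending pilots in those slots. Drifting success probabilities were recently studied in [5].

Wireless losses, however, come in bursts, and the standard model for this is the hidden Markov channel of Gilbert and Elliott [6]. The optimal scheduler then acts on a continuous belief. General results against such a benchmark include regret $\tilde O(T^{2/3})$ for regime-switching bandits [7] and $\tilde O(\sqrt T)$ for partially observed problems with a known observation model [8]. Logarithmic regret is known for finite parameter sets [9]. These results do not say when regret can be bounded.

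The pilots of [1] make a sharp answer possible. On a single channel they reveal every slot's outcome, so the belief evolves independently of the actions. All regret then comes from beliefs close to a decision boundary. For independent covariates, Goldenshluger and Zeevi [10] showed that the probability of such near-ties separates bounded from logarithmic regret. Here that probability is dictated by the channel, through the stationary belief law introduced by Blackwell [11]. The boundary itself is dictated by a dynamic program.

*Contributions.* For a channel with correlation $\lambda$, mean success rate $m$, success probabilities $\mu_B<\mu_G$ and entropy rate $h$ in nats, put

$$\kappa=\lambda\,e^{3h}\,(\mu_B\mu_G)^{m}\,\big((1-\mu_B)(1-\mu_G)\big)^{1-m}.\tag{1}$$

Theorems 1 and 2 give the optimal order of regret for almost every channel and cost:

| | Optimal policy forgets at outages | It does not |
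|---|---|---|
| $\kappa<1$ | $O(1)$ | $O(1)$ |
| $\kappa>1$ | $O(1)$ | $O(\log T)$, and $o(\log T)$ is impossible |

Theorem 3 exhibits the same threshold for the linear age cost of [1], on an interval of energy prices. In particular, free observation of every slot does not guarantee bounded regret.

Singularity of the Blackwell measure was studied in [12], and its absolute continuity under a transversality condition in [13, 14]. See also [15] on parametrized holomorphic systems. The lower bound needs absolute continuity without transversality, so Section 5 proves it as a tool, using the decoupling method of [18, 19].

## 2 System Model and Problem Statement

### 2.1 Network Model

The age $A_t$ lies in $\{1,\dots,A_{\rm m}\}$, where $A_{\rm m}\ge2$. Write $M=A_{\rm m}-1$ and $a^+=\min\{a+1,A_{\rm m}\}$. In slot $t$ the source transmits ($U_t=1$) or idles ($U_t=0$), and the channel is ON ($Y_t=1$) or OFF ($Y_t=0$). Then $A_{t+1}=1$ if $U_tY_t=1$, and $A_{t+1}=A_t^+$ otherwise. As in [1], the source learns $Y_t$ at the end of the slot, from an acknowledgment or a free pilot.

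The slot costs $F(A_t)+PU_t$, where $P\ge0$ and $F(2)\le\dots\le F(A_{\rm m})$. We write $F(1)=-r$ and allow any real $r$. Changing $r$ amounts to attaching a fixed reward or charge to each delivered update.

*Channel.* A hidden stationary chain $Z_t\in\{\mu_B,\mu_G\}$ has mean $m$. In each slot it keeps its value with probability $\lambda$, and is otherwise redrawn from its stationary law. Given this chain, the $Y_t$ are independent Bernoulli($Z_t$) variables. The unknown parameter is

$$\theta=(\lambda,m,\mu_B,\mu_G)\in\Theta=\{0<\lambda<1,\ 0<\mu_B<m<\mu_G<1\}.$$

Let $h$ be the entropy rate of $(Y_t)$. Put $d_1=\mu_B\mu_G$, $d_0=(1-\mu_B)(1-\mu_G)$ and $\sigma^2=(\mu_G-m)(m-\mu_B)$.

### 2.2 Problem Statement

An algorithm chooses $U_t$ from past observations. It may randomize, and may know the costs and the horizon $T$. Its regret $R_\theta(T)$ is its expected cost over $T$ slots minus that of the best causal scheduler that knows $\theta$ and starts from the same age. There are no episodes or resets.

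"Almost every" (a.e.) refers to Lebesgue measure. Positive constants $c,C$ may depend on the instance, but never on time. We write $x\asymp y$ for $cy\le x\le Cy$. The constants in Lemmas 1–3 are locally uniform in $\theta$ and the costs.

## 3 The Case of Known Channel Statistics

### 3.1 The Belief

The belief $q_t=\mathbb P(Y_t=1\mid Y_1,\dots,Y_{t-1})$ satisfies $q_1=m$ and $q_{t+1}=g_{Y_t}(q_t)$. By Bayes' rule,

$$g_1(q)=(1-\lambda)m+\lambda\Big(\mu_B+\mu_G-\frac{d_1}{q}\Big),\qquad g_0(q)=(1-\lambda)m+\lambda\Big(\mu_B+\mu_G-1+\frac{d_0}{1-q}\Big).$$

Throughout, $q$ ranges over a compact subinterval of $(\mu_B,\mu_G)$ that contains the ranges of these maps for all nearby $\theta$.

For a word $u=u_1\cdots u_n$ in time order, let $g_u=g_{u_n}\circ\dots\circ g_{u_1}$. Let $\pi(u\mid q)$ be the probability of observing $u$ from belief $q$, and set $\pi(u)=\pi(u\mid m)$ and $\rho_u=g_u'(m)$. The chain rule gives

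$$g_u'(q)=\frac{\lambda^n\prod_i d_{u_i}}{\pi(u\mid q)^2}.\tag{2}$$

For an infinite past $\omega$, let $q_\omega$ be the limit of $g_u(m)$ along its suffixes $u$. Put $\chi=h-\log\kappa$.

**Lemma 1.**

(a) *We have $\pi(u\mid q)\asymp\pi(u)$ and $g_u'(q)\asymp\rho_u\le C\gamma^{|u|}$ for some $\gamma<1$. Hence $\pi(uv)\asymp\pi(u)\pi(v)$ and $\rho_{uv}\asymp\rho_u\rho_v$. The $\theta$-derivatives of $\log\pi(u\mid q)$ and $\log g_u'(q)$ are $O(|u|)$.*

(b) *The functions $g_u(q;\theta)$ and $q_\omega(\theta)$ extend to uniformly bounded holomorphic functions on a common complex neighborhood, and $q_\omega$ depends continuously on $\omega$. If $\omega,\omega'$ end in different letters, then $\lambda\mapsto q_\omega-q_{\omega'}$ is not identically zero on any interval.*

(c) *Fix $\theta_0$ and $\delta>0$, and evaluate $h,\chi$ at $\theta_0$. There are sets $\mathcal T_n\subset\{0,1\}^n$ such that, for all $\theta$ near $\theta_0$, we have $\pi(\mathcal T_n)\ge1-Ce^{-cn}$ and*

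$$|\log\pi(u)+hn|\le\delta n,\qquad|\log\rho_u+\chi n|\le\delta n\qquad(u\in\mathcal T_n).$$

*Proof.* The function $\pi(u\mid\cdot)$ is nonnegative and affine on $[\mu_B,\mu_G]$. Together with (2), this gives the comparisons in (a).

In the coordinate $\log\frac{q-\mu_B}{\mu_G-q}$, the observation update is a translation. The prediction update is a uniform contraction, because the transition matrix is positive. This gives $\gamma$. For complex parameters near $\theta$, the maps remain contractions of a thin complex neighborhood of an invariant interval into itself. This gives the extensions and the continuity in (b). Beliefs therefore have bounded $\theta$-derivatives. Since $\log\pi(u\mid q)$ is a sum of $|u|$ smooth functions of beliefs, (a) follows.

As $\lambda\downarrow0$, the belief $q_\omega$ equals $m+\lambda\sigma^2/m+O(\lambda^2)$ if $\omega$ ends in 1, and $m-\lambda\sigma^2/(1-m)+O(\lambda^2)$ otherwise. Analyticity on $(0,1)$ completes (b).

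For (c), the Shannon–McMillan theorem, the ergodic theorem and (2) show that $n^{-1}\log\pi(u)\to-h$ and $n^{-1}\log\rho_u\to-\chi$ in probability at $\theta_0$. Cut a word into blocks of a large fixed length $b$. By (a), its law is at most $C^{n/b}$ times the product law, and both logarithms are additive up to $O(n/b+b)$. Each block contributes $O(b)$, and is atypical with probability tending to zero as $b\to\infty$. For large $b$, the probability that more than a small fixed fraction of blocks is atypical is therefore exponentially small. This proves (c) at $\theta_0$ with $\delta/2$. The derivative bounds in (a) extend it to a neighborhood. ∎

Let $b_y$ be the fixed point of $g_y$. The interval $I=[b_0,b_1]$ contains $m$ and is mapped into itself by both maps. The *Blackwell measure* $\nu$ is the law of $q_\omega\in I$ for a stationary past.

**Remark 1.** Jensen's inequality gives $e^h(d_1^md_0^{1-m})^{1/2}\le\sqrt{d_0}+\sqrt{d_1}<1$. Thus $\kappa\le2\lambda(\sqrt{d_0}+\sqrt{d_1})^2$, and $\kappa<1$ whenever $\lambda\le1/2$. In the other direction, $h\ge H(Y_1\mid Z_1)$. For $(\mu_B,m,\mu_G)=(0.3,0.5,0.7)$, these bounds give $\kappa<1$ for $\lambda\le0.59$ and $\kappa>1$ for $\lambda\ge0.77$. The set $\{\kappa=1\}$ is null because $h$ is analytic in $\theta$ [21].

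### 3.2 Structure of the Optimal Policy

For a bounded function $V(a,q)$, define

$$\Delta[V](a,q)=q\,[V(a^+,g_1q)-V(1,g_1q)]-P,$$

$$(\mathcal BV)(a,q)=F(a)+qV(a^+,g_1q)+(1-q)V(a^+,g_0q)-\big(\Delta[V](a,q)\big)_+ .$$

The optimal cost with $n$ slots left is $V_n=\mathcal B^n0$. The advantage of transmitting is $\Delta_n=\Delta[V_{n-1}]$.

**Lemma 2.** *The functions $\Delta_n$ are nondecreasing in $a$ and converge uniformly, at an exponential rate, to a function $\Delta$. This limit is Lipschitz in $q$, $\theta$ and the costs. Every algorithm satisfies*

$$\Big|R_\theta(T)-\sum_{t\le T}\ell_t(\theta)\Big|\le C,\qquad \ell_t(\theta)=\mathbb E_\theta\big[\Delta(A_t,q_t)_+-U_t\Delta(A_t,q_t)\big].\tag{3}$$

We call the nonnegative quantity inside the expectation the *loss* in slot $t$.

*Proof.* A younger source can copy an older source's actions, so $V_n$ is nondecreasing on ages $a\ge2$. This gives the monotonicity.

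Let $\|V\|=\sup_{q,a,a'}|V(a,q)-V(a',q)|$ and $\beta=(1-\mu_G)^M$. Given $V$ and $V'$, bound $(\mathcal B^MV-\mathcal B^MV')(a,q)$ from above using the policy optimal for $V'$. Bound the same difference at $(a',q)$ from below using the policy optimal for $V$.

Run both policies on the same observations. Their final beliefs always agree. With probability at least $\beta$, all $M$ slots are OFF, and then their final ages also agree. Hence

$$\|\mathcal B^MV-\mathcal B^MV'\|\le(1-\beta)\|V-V'\|.$$

The same comparison over one slot shows that $\mathcal B$ is nonexpansive. Thus $\|V_n\|$ is bounded, and $\Delta[\mathcal B^nV]$ converges exponentially to a limit independent of $V$.

Now perturb $q$, $\theta$ and the costs by at most $\eta$. Regard both problems as having state $(a,u)$, where $u$ is the word observed so far. By Lemma 1, their success probabilities differ by $O(\eta)$, uniformly in $u$. Adding a function of $u$ alone to $V$ changes $\mathcal BV$ only by a function of $u$. The two operators therefore satisfy $\|\mathcal BV-\mathcal B'V\|\le C\eta(1+\|V\|)$. The contraction then gives $\|V_n-V_n'\|\le C\eta$.

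Finally, telescoping Bellman's equation writes the regret exactly as the sum in (3), with $\Delta_{T-t+1}$ in place of $\Delta$. The replacement errors are summable. ∎

The next lemma is a quantitative form of indexability in the sense of Whittle [22], with respect to $r$.

**Lemma 3.** *There is a function $W(a,q)$, independent of $r$ and Lipschitz in $(q,\theta)$, such that $\Delta(a,q)$ has the sign of $r-W(a,q)$ and*

$$|\Delta(a,q)|\asymp|r-W(a,q)|.\tag{4}$$

*Proof.* For $n\ge2$, the function $\Delta_n$ is piecewise linear in $r$. Run two copies of the optimal policy for $n-1$ slots on the same observations, starting from $(1,g_1q)$ and $(a^+,g_1q)$. Let $N$ and $N'$ count their slots of age 1. Away from finitely many values of $r$, we have $\partial_r\Delta_n=q\,\mathbb E[N-N']$.

Whenever the younger copy transmits, so does the older one. Thus, until the copies merge, any reset of just one copy resets the older copy and reverses their order. Such resets alternate, beginning with the second copy. The first copy starts with one slot of age 1, so $N-N'\in\{0,1\}$.

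If the first $M$ slots are OFF, the copies merge with no reset and $N-N'=1$. The slope therefore lies in $[\mu_B\beta,1]$. These bounds pass to the difference quotients of $\Delta$. Let $W$ be the unique zero of $\Delta$ in $r$. It is Lipschitz by Lemma 2. ∎

An *outage* is a run of $M$ OFF slots. After an outage, every scheduler has age $A_{\rm m}$, and the belief lies in $J=g_0^M(I)$. Start the rule "transmit if and only if $\Delta>0$" from $(A_{\rm m},q)$, and let $\mathsf a_u(q)$ be its action after it has observed the word $u$.

**Definition.** An instance is *forgetful* if every $\mathsf a_u$ is constant on $J$, and *sensitive* otherwise.

In a sensitive instance, what happened before an outage can affect a later decision. An instance where the rule always transmits is forgetful. The proof of Theorem 3 gives sensitive costs for almost every channel.

### 3.3 Beliefs Above the Threshold

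Write $\dot q_\omega=\partial q_\omega/\partial\lambda$.

**Lemma 4.** *Fix $(m,\mu_B,\mu_G)$. For a.e. $\lambda$ with $\kappa>1$:*

(i) *$\nu$ is equivalent to Lebesgue measure on $I$;*

(ii) *for a.e. $q\in I$, the conditional law of $\dot q_\omega$ given $q_\omega=q$ is not a point mass.*

Part (i) will supply near-ties. Part (ii) says that histories with equal beliefs separate when $\lambda$ changes, so no movement of the decision boundary can keep all their decisions unchanged. The proof is in Section 5.

## 4 Order-Optimal Learning

### 4.1 The Algorithm and Its Regret

The law of three consecutive observations determines $\theta$. Indeed, $m=\mathbb EY_1$, and

$$c_1=\mathrm{Cov}(Y_1,Y_2)=\lambda\sigma^2,\qquad c_2=\mathrm{Cov}(Y_1,Y_3)=\lambda^2\sigma^2,$$

$$c_3=\mathbb E\prod_{i=1}^3(Y_i-m)=c_2(\mu_B+\mu_G-2m).$$

Hence $\lambda=c_2/c_1$, and $\mu_B-m$ and $\mu_G-m$ are the roots of $x^2-(c_3/c_2)x-c_1^2/c_2$.

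**Algorithm 1.** In slot $t$:

1. Compute $\hat\theta_t$ from these formulas, using the empirical law of consecutive triples in the first $\lfloor t/2\rfloor$ observations. If this does not give a point of $\Theta$, use a fixed default.
2. Compute the belief $\hat q_t$ from $Y_1,\dots,Y_{t-1}$ under $\hat\theta_t$.
3. Transmit if $\Delta_t(A_t,\hat q_t)$, computed under $\hat\theta_t$, is positive. Otherwise send a pilot.

**Theorem 1.** *Fix $P$, $F(2),\dots,F(A_{\rm m})$ and any $\theta\in\Theta$. For a.e. $r$, Algorithm 1 satisfies*

$$R_\theta(T)=\begin{cases}O(1)&\text{if }\kappa<1\text{ or the instance is forgetful},\\ O(\log T)&\text{in every case.}\end{cases}$$

**Remark 2.** The algorithm needs neither $T$ nor knowledge of the regime, and no gap is assumed. It suffices to evaluate step 3 to accuracy $O(1/t)$.

*Proof.* Restrict $r$ to a bounded interval and put $\eta_t=|\hat\theta_t-\theta|+1/t$. The estimator is smooth near the true law of triples. Hoeffding's inequality for finite ergodic chains [23] therefore gives

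$$\mathbb P(\eta_t>x)\le Ce^{-ctx^2}.$$

By Lemmas 1–3, the algorithm can disagree with the rule "$\Delta>0$" only if $|W(A_t,q_t)-r|\le C\eta_t$, and its loss is then at most $C\eta_t$. These lemmas give the statement for small $\eta_t$, and enlarging $C$ covers the other values. With $X_t(r)=\min_a|W(a,q_t)-r|$, it follows that

$$\text{loss in slot }t\ \le\ C\eta_t\,\mathbf 1\{X_t(r)\le C\eta_t\}.\tag{5}$$

*The logarithmic bound.* A finite measure on $\mathbb R$ has a finite derivative almost everywhere. So, for a.e. $r$,

$$\nu\{q:\min_a|W(a,q)-r|\le x\}\le C_rx\qquad\text{for all }x>0.$$

Condition on the first half of the observations, which determines $\eta_t$. By Lemma 1(a), the conditional law of the second half is at most $C$ times its stationary law. The second half also determines $q_t$ to within $C\gamma^{t/2}$. Hence (5) gives

$$\ell_t\le C\,\mathbb E[\eta_t(\eta_t+\gamma^{t/2})]=O(1/t).$$

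Now apply (3).

*The bounded cases.* Let $\varepsilon_t=t^{-1/2}\log t$. The event $H_t=\{\eta_s\le\varepsilon_t\text{ for }t/2\le s\le t\}$ fails with probability $O(t^{-2})$.

In each case we construct events $G_t$, independent of $r$, with $\mathbb P(G_t)\le Ct^{-c}$. They will have the property that, for a.e. relevant $r$ and all large $t$, there is no loss in slot $t$ on $H_t\setminus G_t$. Given such events, (5) yields

$$\ell_t\le C\varepsilon_t\,\mathbb P\big(G_t,\ X_t(r)\le C\varepsilon_t\big)+O(t^{-2}).$$

The integral over $r$ of the first term is at most $C\varepsilon_t^2\,\mathbb P(G_t)$, which is summable in $t$. Thus $\sum_t\ell_t<\infty$ for a.e. relevant $r$.

Suppose that $\kappa<1$, so that $h<\chi$. Take $\delta<(\chi-h)/2$ in Lemma 1(c). Consider the values of $r$ within $e^{-(\chi-\delta)n}$ of some interval $W(a,g_u(I))$ with $u\in\mathcal T_n$. They form a set of measure at most

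$$Ce^{(h+\delta)n}e^{-(\chi-\delta)n}.$$

By Borel–Cantelli, a.e. $r$ lies in only finitely many of these sets. Take $n=\lfloor(\log t)/(4\chi)\rfloor$, and let $G_t$ be the event that the last $n$ observations are not in $\mathcal T_n$. For large $t$, outside $G_t$ we have $X_t(r)\ge t^{-1/4}>C\varepsilon_t$, as required.

Suppose instead that the instance is forgetful. The intervals $W(a,g_u(J))$ with $|u|\le n$ have $O(2^n)$ endpoints. By Borel–Cantelli, a.e. $r$ is at distance at least $4^{-n}$ from all of them for large $n$. Take $n=\lfloor(\log t)/8\rfloor$, and let $G_t$ be the event that the last $n$ observations contain no outage. Then $\mathbb P(G_t)\le(1-\beta)^{\lfloor n/M\rfloor}$.

Along a word $u$ following an outage, the rule's age $a$ does not depend on the starting belief in $J$. Since $\mathsf a_u$ is constant, $r$ is not interior to $W(a,g_u(J))$. For $|u|\le n$, it is therefore at distance at least $4^{-n}\ge t^{-1/4}$ from this interval. By induction along $u$, on $H_t\setminus G_t$ the algorithm agrees with the rule from the end of the outage through slot $t$. ∎

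### 4.2 A Matching Lower Bound

An algorithm can be tailored to any single channel, so a lower bound for all algorithms must allow exceptional channels.

**Theorem 2.** *Fix $P$ and $F(2),\dots,F(A_{\rm m})$. For a.e. $r$, every algorithm satisfies*

$$\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}>0$$

*for a.e. $\theta$ such that $\kappa>1$ and the instance is sensitive.*

**Remark 3.** This logarithm is not a cost of exploration, since all algorithms see the same data. At time $t$, the parameter is uncertain by about $t^{-1/2}$. A fraction of about $t^{-1/2}$ of the decisions is then ambiguous, and each mistake costs about $t^{-1/2}$.

*Proof.* Write $\theta+\varepsilon$ for $\theta$ with $\lambda$ increased by $\varepsilon$. Fix $\theta$ satisfying Lemma 4 at which each map $(\lambda,q)\mapsto W(a,q)$ is differentiable for a.e. $q\in I$. By Rademacher's theorem and Fubini, this covers a.e. $\lambda$ with $\kappa>1$.

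*Step 1: many histories cross the boundary.* Fix an age $a$ and a word $v$. Put $w_\varepsilon(\omega)=W_{\theta+\varepsilon}(a,q_\omega(\theta+\varepsilon))$. Almost surely, its derivative at $\varepsilon=0$ is

$$\dot w=\partial_\lambda W+\partial_qW\cdot\dot q_\omega .$$

Let $E\subset W(a,g_v(I))$ have positive measure. A Lipschitz function of one variable maps null sets, and the set where its derivative vanishes, to null sets. So the points $q\in g_v(I)$ with $W(a,q)\in E$ and $\partial_qW\ne0$ have positive measure.

Lemma 4 remains true on $g_v(I)$ when $\omega$ is conditioned to end in $v$. Indeed, by Lemma 1(a), the earlier past then has a law equivalent to the stationary one. Appending $v$ acts by

$$(q,\dot q)\mapsto\big(g_v(q),\ g_v'(q)\dot q+\partial_\lambda g_v(q)\big),\tag{6}$$

which is a diffeomorphism in $q$ and is invertible in $\dot q$. Where $\partial_qW\neq0$, the equation $\dot w=0$ determines $\dot q_\omega$ from $q_\omega$. Consequently,

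$$\mathbb P(\omega\text{ ends in }v,\ w_0\in E,\ \dot w\ne0)>0.\tag{7}$$

The event $\{\omega\text{ ends in }v,\ \dot w\ne0\}$ is covered by the countably many events

$$E_j^\pm=\{\omega\text{ ends in }v,\ \ \pm(w_\varepsilon-w_0)\ge\varepsilon/j\text{ for all }0<\varepsilon\le1/j\}.$$

By (7) and Lebesgue differentiation, for a.e. $r\in W(a,g_v(I))$, one of the functions $x\mapsto\mathbb P(E_j^\pm,\ w_0\le x)$ has a finite positive derivative at $r$. Restrict $w_0$ to $[r-2\varepsilon/(3j),\,r-\varepsilon/(3j)]$, or to its reflection about $r$ for the minus sign. For all small $\varepsilon$, this gives

$$\mathbb P\big(\omega\text{ ends in }v,\text{ and }w_0,w_\varepsilon\text{ lie on opposite sides of }r\text{ at distance}\ge c\varepsilon\big)\ge c\varepsilon.\tag{8}$$

Discard the exceptional values of $r$ for all pairs $(a,v)$. Discard also the countably many endpoints of the intervals $W(a,g_u(J))$.

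*Step 2: crossing forces a loss.* Suppose the instance is sensitive. Let $u$ be a shortest word for which $\mathsf a_u$ is nonconstant, and put $L=|u|$. The rule's ages along $u$ do not depend on the starting belief in $J$.

At each proper prefix of $u$, the value $r$ lies outside the corresponding compact interval of values of $W$. Thus $|\Delta|\ge c$ there, and the same holds with the same sign under $\theta+\varepsilon$ for small $\varepsilon$. At the final age $a$, we have $r\in W(a,g_u(J))$. So (8) applies with $v=0^Mu$.

Take $\varepsilon=t^{-1/2}$ and $k=\lceil\log^2t\rceil$. Let $\mathcal U$ be the set of length-$k$ suffixes of the pasts in (8), so that $\pi_\theta(\mathcal U)\ge c\varepsilon$. Since $\gamma^k=o(\varepsilon)$, the separation in (8) holds, with a smaller constant, for every history ending in $\mathcal U$.

On such a history of length $t-1$, every algorithm has age $A_{\rm m}$ in slot $t-L$. If it departs from the rule in slots $t-L,\dots,t-1$, its first departure has loss at least $c$. Otherwise it reaches age $a$ in slot $t$, where either action has loss at least $c\varepsilon$ under one of the two parameters. Given the observations, the actions have the same law under both parameters. Therefore

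$$\sum_{s=t-L}^t\big(\ell_s(\theta)+\ell_s(\theta+\varepsilon)\big)\ge c\varepsilon\sum_{|x|=t-1-k}\ \sum_{y\in\mathcal U}\min\{\pi_\theta(xy),\pi_{\theta+\varepsilon}(xy)\}.$$

By Lemma 1(a) and $k\varepsilon\to0$, the double sum is at least

$$c\,\pi_\theta(\mathcal U)\sum_x\min\{\pi_\theta(x),\pi_{\theta+\varepsilon}(x)\}.$$

The two beliefs differ by $O(\varepsilon)$ in every slot and stay away from 0 and 1. The relative entropy of the two laws of $x$ is thus $O(t\varepsilon^2)=O(1)$. By the Bretagnolle–Huber inequality, their overlap is at least $\frac12e^{-\mathrm{KL}}\ge c$. Hence, for all large $t$ and uniformly over algorithms,

$$\sum_{s=t-L}^t\big(\ell_s(\theta)+\ell_s(\theta+t^{-1/2})\big)\ge\frac ct.\tag{9}$$

*Step 3: averaging over channels.* The infimum over algorithms in (9) is a minimum over finitely many deterministic rules, so this property is measurable in $(\theta,r)$. By Fubini, for a.e. $r$ it holds at a.e. sensitive $\theta$ with $\kappa>1$.

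Fix such an $r$. Suppose an algorithm has regret $o(\log T)$ on a positive-measure set $E$ of these channels. Shrink $E$, keeping positive measure, so that $c$, $L$ and the starting time in (9) are uniform. By (3) and Egorov's theorem, we may also assume that $\sum_{s\le T}\ell_s=o(\log T)$ uniformly on $E$.

Translation is continuous in $L^1$, so $|E\cap(E-t^{-1/2})|\ge|E|/2$ for large $t$. Integrating (9) over this intersection and summing over $t\le T$ gives, for large $T$,

$$2(L+1)\int_E\sum_{s\le T}\ell_s(\theta)\,d\theta\ge c\log T.$$

This is a contradiction. ∎

### 4.3 The Linear Age Cost

Theorems 1 and 2 take $F(1)$ to be generic. The next result fixes the whole penalty and varies the energy price. It includes the cost $F(a)=\alpha a$ of [1].

**Theorem 3.** *Let $F$ be strictly increasing and concave. There is an open set $\mathcal O$ of pairs $(\theta,P)$, containing an interval of prices for a.e. $\theta$, with the following properties.*

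(i) *For every $\theta$ and a.e. $P$ with $(\theta,P)\in\mathcal O$, Algorithm 1 has regret $O(\log T)$, and regret $O(1)$ if $\kappa<1$.*

(ii) *For a.e. $P$, every algorithm has $\limsup_T R_\theta(T)/\log T>0$ for a.e. $\theta$ with $(\theta,P)\in\mathcal O$ and $\kappa>1$.*

*Proof.* Let $I_j=g_0^{j-1}g_1(I)$ for $j\le M$, and let $I_{A_{\rm m}}=J$. Their left endpoints $x_j$ satisfy $x_j>b_0=x_{A_{\rm m}}$ for $j\le M$. The set

$$\mathcal S=\{(a,q):q\in I_j\text{ for some }j\le a\}$$

is closed under both actions, and contains every scheduler's state from slot $M+1$ on.

*Always transmitting.* Extend $F$ as a constant beyond $A_{\rm m}$. If $V^0_n$ is the cost of always transmitting for $n\ge M$ slots, then $\Delta[V^0_n](a,q)=\Phi_a(q)-P$, where

$$\Phi_a(q)=\sum_{k\ge0}[F(a+1+k)-F(1+k)]\,\pi(10^k\mid q).$$

This function is affine in $q$ and nondecreasing in $a$.

It is also strictly increasing in $q$. By concavity, it is a nonzero nonnegative combination of the sums $S_n(q)=\sum_{k<n}\pi(10^k\mid q)$. Let $\tau$ be the wait until the next ON slot. For $z\in\{\mu_B,\mu_G\}$, we have $S_n(z)=z\,\mathbb E[\min(\tau,n)\mid Z=z]$. All subsequent conditional success probabilities lie strictly between $\mu_B$ and $\mu_G$, so

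$$S_n(\mu_G)>\mathbb P(\tau\le n\mid Z=\mu_G)\ge\mathbb P(\tau\le n\mid Z=\mu_B)>S_n(\mu_B).$$

Put $P_*=\min_j\Phi_j(x_j)=\min_{\mathcal S}\Phi$. Discard the channels for which this minimum is attained both at $A_{\rm m}$ and at some $j\le M$. The case $j=M$ is impossible, since $\Phi_M=\Phi_{A_{\rm m}}$. For $j<M$, the equality is analytic in $\lambda$ and fails as $\lambda\downarrow0$. The discarded set is thus closed and null.

At $P=P_*$ we have $\mathcal BV_n^0=V_{n+1}^0$ on $\mathcal S$ for $n\ge M$. By the proof of Lemma 2, $\Delta=\Phi-P_*$ on $\mathcal S$.

*Prices slightly above $P_*$.* Let $P_*<P<P_*+\eta$. Then $\Delta=\Phi-P+O(\eta)$ on $\mathcal S$. Outside any fixed neighborhood of the minimizing states, both $\Delta$ and $\Phi-P$ are bounded below by a positive constant when $\eta$ is small.

For a minimizing state $(a,q)$, all the states $(i,g_0^{i-1}g_1q)$ with $i\le M$ have $\Phi>P_*$. This is immediate if only $A_{\rm m}$ attains the minimum. Otherwise $q>b_0$, so $g_0^{i-1}g_1q>x_i$.

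By continuity, the rule transmits at these states for nearby $q$ and small $\eta$. By monotonicity, so does an older copy. The copies started from $(1,g_1q)$ and $(a^+,g_1q)$ thus transmit until they merge. Hence $\Delta=\Phi-P$ exactly near the minimizing states.

It follows that Lemma 3 holds on $\mathcal S$ with $r$ replaced by $-P$ and $W$ by $-\Phi$.

These instances are sensitive for small $\eta$. If $A_{\rm m}$ attains the minimum, then $\mathsf a_\emptyset$ is nonconstant. If $j<A_{\rm m}$ attains it, then $\mathsf a_\emptyset\equiv1$. For $u=10^{j-1}$, the age is then $j$ and $g_u(J)$ has left endpoint $x_j$, so $\mathsf a_u$ is nonconstant.

The choice of $\eta$ is locally uniform in $\theta$, which gives the open set $\mathcal O$. The proofs of Theorems 1 and 2 use $r$ only through Lemma 3 at reachable states. They therefore apply on $\mathcal O$. ∎

## 5 Analysis of the Belief Distribution

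This section proves Lemma 4. We use the following form of the Bourgain–Demeter–Guth decoupling theorem [16]. Split the curve $(\tau,\dots,\tau^k)$, $0\le\tau\le1$, into $K$ arcs of equal parameter length, with $K$ a power of 2. Suppose $f_i$ has Fourier support within $O(K^{-k})$ of the $i$th arc. Then, for $p\ge k(k+1)$ and $\epsilon>0$,

$$\Big\|\sum_if_i\Big\|_p\le C_\epsilon K^{1-k(k+1)/(2p)+\epsilon}\max_i\|f_i\|_p.\tag{10}$$

The endpoint case is [17, Theorem 1.2 and Lemma 3.6]. Larger $p$ follow by the standard interpolation with $p=\infty$. By Fubini, (10) allows additional unrestricted variables.

The next estimate is a model case of those in [18, 19], and the proof follows their descent through the degrees.

**Lemma 5.** *Let $f_\tau:\mathbb R\to\mathbb C$, $0\le\tau\le1$, be a measurable family with $|f_\tau|\le1$ and Fourier support in $\Omega/2\le|\xi|\le2\Omega$, where $\Omega\ge1$. Put*

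$$\mathcal Af(x)=\int_0^1f_\tau(x_0+x_1\tau+\dots+x_n\tau^n)\,d\tau.$$

*For $p=n(n+1)$, any bounded $B\subset\mathbb R^{n+1}$ and any $\epsilon>0$, we have $\|\mathcal Af\|_{L^p(B)}\le C\Omega^{-n/p+\epsilon}$.*

*Proof.* Take a large multiple $L$ of $n!$, and a power of two $K$ with $K^L\asymp\Omega$. A smooth partition into $O(K^n)$ bands reduces the problem to frequencies $\xi=\xi_0(1+O(K^{-n}))$, where $|\xi_0|\asymp\Omega$. Multiply $\mathcal Af$ by a Schwartz function that is at least 1 on $B$ and has bounded Fourier support. The part of the integral over an interval $H$ then has Fourier support within $O(1)$ of the points $\xi(1,\tau,\dots,\tau^n)$ with $\tau\in H$.

At step $j=1,\dots,L$, split each interval $[\tau_0,\tau_0+s]$, where $s=K^{1-j}$, into $K$ equal parts. An invertible triangular change of frequency coordinates makes coordinate $i$ equal to

$$\Big(\frac{\tau-\tau_0}{s}\Big)^i+O(K^{-n})+O\Big(\frac1{\Omega s^i}\Big).$$

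For $i\le k_j=\min\{n,\lfloor L/j\rfloor\}$, the error is $O(K^{-k_j})$. Hence (10) applies with $k=k_j$. Moreover,

$$\sum_{j=1}^L\frac{k_j(k_j+1)}2=\sum_{i=1}^n i\cdot\frac Li=nL.$$

The final pieces have norm $O(K^{-L})$. Multiplying the $L$ inequalities and summing over bands gives the bound $CK^{n-nL/p+\epsilon L}$. Taking $L$ large and $\epsilon$ small proves the claim. ∎

*Proof of Lemma 4.*

*Step 1: absolute continuity.* Fix $\lambda_0$ with $\kappa>1$, so that $h>\chi$. Choose $\delta$ with $h-\delta>\chi+\delta$, and a small compact interval $\Lambda$ around $\lambda_0$ on which Lemma 1 applies.

The differences $q_\omega-q_{\omega'}$ with different last letters form a compact family of holomorphic functions that does not contain zero. So there is $k_0$ such that, at every point of $\Lambda$, each of them has a derivative of order at most $k_0$ with modulus at least $c$. This finite-order transversality argument follows Hochman [20]. By Taylor's theorem, each difference has supremum at least $cs^{k_0}$ on every subinterval of small length $s$. Choose $n$ so large that

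$$D=\Big(1-\frac{2k_0}n\Big)\frac{h-\delta}{\chi+\delta}>1.$$

Let $\psi_\Omega$, for dyadic $\Omega$, be real even Littlewood–Paley kernels. Divide $\Lambda$ into intervals $[\lambda_1,\lambda_1+s]$ with $s\asymp\Omega^{-1/n}$. On one such interval, let $x(\omega)\in\mathbb R^{n+1}$ be the coefficients of the degree-$n$ Taylor polynomial of $\tau\mapsto q_\omega(\lambda_1+s\tau)$. These vectors are bounded, and the remainder is $O(s/\Omega)$.

Let $\nu^\tau$ be the law of this polynomial's value at $\tau$, with $\omega$ drawn under $\lambda_1$. Then

$$\|\psi_\Omega*(\nu_{\lambda_1+s\tau}-\nu^\tau)\|_1\le Cs\log\Omega.\tag{11}$$

Indeed, moving mass a distance $y$ changes the convolution by at most $C\Omega y$ in $L^1$. The last $C\log\Omega$ letters determine the belief to within $\Omega^{-2}$. By Lemma 1(a), their laws under the two parameters differ by $O(s\log\Omega)$ in total variation.

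Let $f_\tau$ be $\psi_\Omega*\mathrm{sgn}(\psi_\Omega*\nu^\tau)$, divided by a constant so that $|f_\tau|\le1$. Then

$$\int_0^1\|\psi_\Omega*\nu^\tau\|_1\,d\tau\le C\,\mathbb E_{\lambda_1}|\mathcal Af(x(\omega))|.\tag{12}$$

Within a fixed ball containing all the vectors $x(\omega)$, take a maximal $\Omega^{-1}$-separated subset of $\{|\mathcal Af|>\Omega^{-\eta}\}$. Since $|\nabla\mathcal Af|\le C\Omega$, we have $|\mathcal Af|>\Omega^{-\eta}/2$ on disjoint balls of radius $c\Omega^{-1-\eta}$ around its points. Lemma 5, with $\epsilon=\eta$, shows that the level set is covered by

$$C\Omega^{1+(2p+n+1)\eta}$$

balls of radius $\Omega^{-1}$. Choose $\eta>0$ so that this exponent is less than $D$.

Put $N=\lfloor(1-2k_0/n)\log\Omega/(\chi+\delta)\rfloor$. Suppose that $\omega$ ends in a word of $\mathcal T_N$, and that $x(\omega)$ and $x(\omega')$ lie in the same covering ball. Then $|q_\omega-q_{\omega'}|\le C/\Omega$ throughout the parameter interval. If their longest common suffix $u$ had length less than $N$, Lemma 1 would give $\rho_u\ge c\Omega^{-1+2k_0/n}$. This would imply

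$$\sup|q_\omega-q_{\omega'}|\ge c\Omega^{-1+2k_0/n}s^{k_0}\ge c\Omega^{-1+k_0/n},$$

which is impossible for large $\Omega$.

The pasts ending in $\mathcal T_N$ therefore put mass at most $e^{-(h-\delta)N}\le C\Omega^{-D}$ in each ball. The other pasts have total mass at most $Ce^{-cN}$. So (12) is $O(\Omega^{-c})$. Together with (11), this gives

$$\int_\Lambda\|\psi_\Omega*\nu_\lambda\|_1\,d\lambda\le C\Omega^{-c}.$$

For a.e. $\lambda\in\Lambda$, the Littlewood–Paley series of $\nu_\lambda$ thus converges in $L^1$, and $\nu_\lambda$ is absolutely continuous. Countably many such intervals cover $\{\kappa>1\}$.

*Step 2: equivalence.* When $\kappa>1$, the intervals $g_0(I)$ and $g_1(I)$ overlap in an interval of positive length. Otherwise the intervals $g_u(I)$ with $|u|=n$ would have disjoint interiors, giving $\sum_u\rho_u\le C$. But Lemma 1(c) gives $\sum_u\rho_u\ge ce^{(h-\chi-2\delta)n}$. In particular, $I=g_0(I)\cup g_1(I)$.

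We use a zero–one argument in the spirit of Mauldin and Simon [24]. Suppose $E\subset I$ has positive measure and $g_y(E)\subset E$, up to null sets, for both $y$. By Lemma 1(a), $E$ fills at least a fixed fraction of every $g_u(I)$. Every point of $I$ lies in arbitrarily short intervals of this form. So $I\setminus E$ has no density points, and $E$ has full measure.

Stationarity gives $\nu\ge c\,(g_y)_*\nu$. The argument thus applies to the set where the density of $\nu$ is positive, which proves (i).

*Step 3: equal beliefs move at different speeds.* Assume (i). The joint law of $(q_\omega,\dot q_\omega)$ dominates a constant multiple of its image under (6) for $v=0$ and $v=1$. The zero–one argument therefore applies to the set of $q$ whose conditional law is not a point mass. If (ii) fails, it follows that $\dot q_\omega=\varphi(q_\omega)$ almost surely, for some measurable $\varphi$.

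By (6) and Lemma 1(a), the oscillation of $\dot q_\omega$ over pasts ending in $u$ is at most $C(1+|u|)\rho_u$. By (i), this also bounds the essential oscillation of $\varphi$ on $g_u(I)$.

For distinct $x,x'\in I$, take a longest word $u$ with $x,x'\in g_u(I)$. Their preimages under $g_u$ do not lie together in $g_0(I)$ or in $g_1(I)$, so they are separated by the overlap. Hence $\rho_u\le C|x-x'|$. Also $|u|\le C\log(C/\rho_u)$. Consequently,

$$|\dot q_\omega-\dot q_{\omega'}|\le C\,|q_\omega-q_{\omega'}|\,\log\frac{e}{|q_\omega-q_{\omega'}|}.\tag{13}$$

This holds for almost every pair of pasts, and then for every pair by continuity and full support. The constant is locally uniform on $\{\kappa>1\}$.

Now fix any $\lambda_0$ with $\kappa>1$. The overlap gives pasts $\omega,\omega'$ with different last letters and equal beliefs at $\lambda_0$. By Lemma 1(b), $f=q_\omega-q_{\omega'}$ has a zero of finite order there. As $\lambda\to\lambda_0$,

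$$\frac{|\dot f|}{|f|}\asymp\frac1{|\lambda-\lambda_0|},\qquad \log\frac e{|f|}=O\Big(\log\frac1{|\lambda-\lambda_0|}\Big).$$

So (13) fails throughout a punctured neighborhood of $\lambda_0$. The parameters at which (i) holds and (ii) fails are therefore isolated, and form a null set. ∎

## 6 Conclusion

With pilots in idle slots, the order of regret for the AoI-energy tradeoff over a Gilbert–Elliott channel is now determined for almost every instance. When $\kappa<1$, typical beliefs occupy a thin set that a generic decision boundary avoids, and the regret is bounded. When $\kappa>1$, beliefs have a density, and every learner pays order $\log T$ unless the optimal policy forgets at outages. One algorithm attains the optimal order in both regimes.

Two limitations remain. For a fixed linear penalty, the threshold is proved only on the price intervals of Theorem 3. An analogue of Lemma 3 in the parameter $P$ would extend the classification to almost all prices. The results also concern a single channel. With several hidden Markov channels and one pilot per slot, the observations depend on the actions, and exploration enters the problem again.
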